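\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\brank}{\underline{\mathrm{R}}}
\newcommand{\M}[1]{\langle #1\rangle}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\brho}{\bar\rho}
\newcommand{\srho}{\rho_{\mathrm{strong}}}
\newcommand{\tb}{\tilde b}
\newcommand{\tc}{\tilde c}

\title{Border rank and stable uniqueness barriers\\
near a 48-term matrix-multiplication decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local barriers for tensor decompositions that survive limits and
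perturbations. For the $48$-term Li--Wang--Hu decomposition $D(2)$ of
$4\times4$ matrix multiplication over $\bbC$, Agarwal certified rank radius at
least $12$, strong radius $11$, and border radius at least $8$. For nearby
decompositions his bounds are $11$, $9$ and $8$. We prove border radius at
least $12$ and strong radius at least $11$ on a Zariski-open neighborhood of
$D(2)$ in the variety of $48$-term decompositions. The thirteen-summand
shortening barrier therefore holds against approximate algorithms. The strong
bound is optimal and settles Agarwal's ambient question. The proofs use
isotropic subspaces of an alternating form attached to the tensor. These give a
border-rank completion theorem for tensors with two arms of any length, and a
criterion excluding competitors that escape to infinity. Both apply outside the
Lovitz--Petrov range. The application takes Agarwal's support census and Koszul
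certificates as inputs and needs no further machine computation.
\end{abstract}

\section{Introduction and results}\label{sec:intro}

Does a local barrier for a bilinear algorithm persist when the algorithm is
perturbed, or when its competitor is only approximate? Let $D=(d_1,\dots,d_r)$
be a decomposition into nonzero rank-one tensors over $\bbC$, and put
$T_S=\sum_{i\in S}d_i$. Call a decomposition \emph{identifiable} if its sum has
no other decomposition with at most as many terms, up to order. Following
Agarwal \cite{A}, the \emph{rank radius} $\rho(D)$ is the largest $k$ such that
$T_S$ has rank $|S|$ whenever $|S|\le k$. The \emph{border radius} $\brho(D)$
asks instead for border rank $\brank(T_S)=|S|$. The \emph{strong radius}
$\srho(D)$ asks that each such subdecomposition be identifiable.

Li, Wang and Hu \cite{LWH} found a curve $D(t)$ of $48$-term decompositions of
$\M{4,4,4}$ through the rational form \cite{DPS} of the AlphaEvolve algorithm
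\cite{AE}. Agarwal proved $\rho(D(2))\ge12$, $\srho(D(2))=11$ and
$\brho(D(2))\ge8$. Neither rank nor identifiability is an open condition, and
he left two corresponding gaps. One is the position of the border radius
between $8$ and the rank radius \cite[\S4]{A}. The other is whether strong
radius $11$ persists in the variety $V_{48}$ of all ordered $48$-term
decompositions of $\M{4,4,4}$ \cite[Remark~8.8]{A}.

\begin{theorem}\label{thm:main}
There is a Zariski-open neighborhood $W$ of $D(2)$ in $V_{48}$ such that
\[
 \brho(D)\ge12,\qquad \srho(D)\ge11\qquad\text{for every }D\in W.
\]
\end{theorem}

The second bound is optimal, since $\srho(D(2))=11$. By the first, in a
sequence of $47$-term sums converging to $\M{4,4,4}$, at most $35$ terms can
converge to distinct summands of $D(2)$. A bound on the rank radius excludes
only exact reuse in exact algorithms. Table~\ref{tab:scope} compares the
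bounds. We do not determine the exact border radius, and we make no claim for
the finitely many $t\ne0$ with $D(t)\notin W$.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}llccc@{}}
\toprule
Scope & Source & Rank radius & Strong radius & Border radius\\
\midrule
$D(2)$ and generic $D(t)$ & \cite{A} & $\ge12$ & $=11$ & $\ge8$\\
 & here & $\ge12$ & $=11$ & $\ge\mathbf{12}$\\
neighborhood in $V_{48}$ & \cite{A} & $\ge11$ & $\ge9$ & $\ge8$\\
 & here & $\ge\mathbf{12}$ & $\ge\mathbf{11}$ & $\ge\mathbf{12}$\\
\bottomrule
\end{tabular}
\caption{Radii over $\bbC$. New bounds are in bold.}
\label{tab:scope}
\end{table}

The difficulty is concentrated in four twelve-term sums and $32$ of their
eleven-term subsums. They violate the Lovitz--Petrov inequalities \cite{LP} for
rank and for uniqueness, respectively. In \cite{A} they are treated by
completion arguments based on the substitution method, which do not pass to
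limits. We replace substitution by a closed condition: the existence of a large
isotropic subspace through a prescribed point. The general tools are a
completion theorem for border rank (Theorem~\ref{thm:completion}) and a
stability criterion (Theorem~\ref{thm:stable}).

The isotropy condition expresses the commutativity that underlies the equations
of Strassen \cite{Strassen} and Griesser \cite{Griesser} and the commuting
extensions of Koiran \cite{Koiran}. Passing to the limit of the span of the
paired products is standard in border apolarity \cite{BB}. Blomenhofer and
Lovitz \cite{BL} proved that border rank equals rank in Kruskal's range, and
Sivan \cite{Sivan} gave a polynomial-time decomposition algorithm in the
Lovitz--Petrov range. For supports inside the latter range we use the
elementary Lemma~\ref{lem:lp}, for which we claim no priority. Our
contribution concerns supports outside it.

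\section{Certificates}\label{sec:cert}

All spaces are finite-dimensional over $\bbC$. A point is \emph{general} if it
avoids a proper Zariski-closed set depending only on the fixed data. For a
decomposition $T=\sum_i a_i\otimes b_i\otimes c_i\in A\otimes B\otimes C$ and
an index set $U$, let $d_A(U)$, $d_B(U)$, $d_C(U)$ be the dimensions of the
three factor spans, and let $d(U)$ be their sum.

Put $V=B^*\oplus C^*$. Vectors of $B$ and $C$ are linear forms on $V$, and
$b\otimes c\mapsto b\wedge c$ embeds $B\otimes C$ in the space of alternating
forms on $V$. Thus $T$ determines an $A$-valued alternating form
\[
 \omega_T=\sum_i a_i\otimes(b_i\wedge c_i),
\]
which does not depend on the decomposition. A subspace of $V$ is
\emph{$T$-isotropic} if $\omega_T$ vanishes on it.

\begin{lemma}[Isotropy certificate]\label{lem:iso}
If $\brank(T)\le r<\dim V$, then every $\xi\in V$ lies in a $T$-isotropic
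subspace of codimension $r$.
\end{lemma}
\begin{proof}
Suppose first that $T$ is a sum of at most $r$ nonzero terms. For each term
choose a nonzero $\ell_i\in\M{b_i,c_i}$ with $\ell_i(\xi)=0$. Then
$b_i\wedge c_i$ vanishes on $\ker\ell_i$, so any subspace of codimension $r$
containing $\xi$ and contained in $\bigcap_i\ker\ell_i$ is isotropic. The
conclusion passes to limits of tensors because the Grassmannian is compact.
\end{proof}

Rado's theorem \cite{Rado} states that a finite family of subspaces has
linearly independent representatives if any $s$ of its members span at least
$s$ dimensions, for every $s$. The following consequence is a case of
Lov\'asz's description of Dilworth truncation \cite{Lovasz}.

\begin{lemma}\label{lem:rado}
Let $E_1,\dots,E_n$ be subspaces of dimension $k+1$ with
$\dim\sum_{i\in U}E_i\ge k|U|+1$ for all $U\ne\emptyset$. Then general
hyperplanes $H_i\subset E_i$ are independent, and there is a linear form
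$\lambda$ with $E_i\cap\ker\lambda=H_i$ for all $i$.
\end{lemma}
\begin{proof}
Fix $j$. Apply Rado's theorem to $k$ copies of each $E_i$ and one further copy
of $E_j$. It gives independent hyperplanes whose sum does not contain $E_j$.
This is an open condition, so general hyperplanes satisfy it for every $j$.
Take $\lambda$ general among the forms vanishing on $\sum_iH_i$.
\end{proof}

\begin{lemma}\label{lem:lp}
If an $n$-term decomposition of $T$ has $d(U)\ge2|U|+1$ for all
$U\ne\emptyset$, then $\brank(T)=n$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rado} with $k=2$ to
$E_i=\M{a_i,b_i,c_i}\subset A\oplus B\oplus C$. Send $a\otimes b\otimes c$ to
the contraction of $a\wedge b\wedge c$ with $\lambda$. This linear map takes
every rank-one tensor to a skew matrix of rank at most two. It takes the $i$th
summand to a generator of $\Lambda^2H_i$, so the image of $T$ has rank $2n$.
\end{proof}

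\section{Border rank from a completion certificate}\label{sec:completion}

Let $A_0\subset A$, $B_0\subset B$ and $C_0\subset C$ have complements with
bases $(f_j)$, $(b'_j)$ and $(c'_j)$, where $1\le j\le m$. Consider
\begin{equation}\label{eq:arms}
 T=Z+\sum_{j=1}^m f_j\otimes b'_j\otimes c_j
    +\sum_{j=1}^m(f_j+u_j)\otimes b_j\otimes c'_j,
\end{equation}
where $Z\in A_0\otimes B_0\otimes C_0$ and all $u_j\in A_0$, $b_j\in B_0$,
$c_j\in C_0$ are nonzero. The two sums are the \emph{arms} of $T$. The
components of $\omega_T$ along $f_j$ and in $A_0$ are
\begin{equation}\label{eq:components}
 b_j\wedge c'_j+b'_j\wedge c_j
 \qquad\text{and}\qquad
 \omega_Z+\sum_j u_j\otimes(b_j\wedge c'_j).
\end{equation}
Put $V_0=B_0^*\oplus C_0^*$, a quotient of $V$. Call $J\subseteq[m]$
\emph{cyclic} if it is the support of a linear relation among the $u_j$. The
empty set is cyclic.

\begin{lemma}\label{lem:kernel}
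Let $\Phi$ be $T$-isotropic and contain a point $\xi$ at which all $b_j$ and
$c_j$ are nonzero. Let $\Psi$ and $\Phi'$ be the image and kernel of
$\Phi\to V_0$. There is a cyclic set $J$ such that $b_j$ and $c_j$ are
proportional on $\Psi$ for each $j\in J$, and
\[
 \dim\Phi'\le|J|-s,
\]
where $s$ is the rank of the forms $b_j$, $j\in J$, on $\Psi$.
\end{lemma}
\begin{proof}
For $w\in\Phi$ and $v\in\Phi'$, the vanishing of \eqref{eq:components} reads
\begin{equation}\label{eq:pairing}
 b_j(w)\,c'_j(v)=c_j(w)\,b'_j(v),\qquad
 \sum_j b_j(w)\,c'_j(v)\,u_j=0.
\end{equation}
Take $w=\xi$. The first equation shows that $c'_j(v)$ determines $b'_j(v)$, so
$v\mapsto(c'_j(v))_j$ is injective on $\Phi'$. Let $J$ be the set of $j$ with
$c'_j\ne0$ on $\Phi'$. The second equation, at a general $v\in\Phi'$, shows
that $J$ is cyclic.

Now let $w$ vary. The first equation makes $b_j$ and $c_j$ proportional on
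$\Psi$ for $j\in J$. Choose $\alpha\in A_0^*$ nonzero on every $u_j$. By the
second equation, $(\alpha(u_j)c'_j(v))_{j\in J}$ is a linear relation among the
forms $b_j$, $j\in J$, on $\Psi$. So $\Phi'$ embeds in a space of dimension
$|J|-s$.
\end{proof}

Let $\bar Z$ be the image of $Z$ modulo $\M{u_1,\dots,u_m}$ in the first mode.
For $J\subseteq[m]$, let $K_J\subseteq V_0$ be the common kernel of all $b_j$
and $c_j$ with $j\in J$.

\begin{theorem}[Border completion]\label{thm:completion}
Let $T$ be as in \eqref{eq:arms}, and let all $b_j$, $c_j$ be nonzero at
$\xi_0\in V_0$. Suppose that
\[
 \dim(\Psi\cap K_J)\le h-|J|
\]
for every $\bar Z$-isotropic subspace $\Psi\ni\xi_0$ and every cyclic $J$. Then
$\brank(T)\ge2m+\dim V_0-h$.
\end{theorem}
\begin{proof}
Lift $\xi_0$ to $\xi\in V$, let $\Phi\ni\xi$ be $T$-isotropic, and apply
Lemma~\ref{lem:kernel}. By \eqref{eq:components}, $\Psi$ is $\bar Z$-isotropic.
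The proportionalities show that $\Psi\cap K_J$ has codimension $s$ in $\Psi$.
Hence
\[
 \dim\Phi\le(|J|-s)+s+\dim(\Psi\cap K_J)\le h.
\]
Since $\dim V=2m+\dim V_0$, Lemma~\ref{lem:iso} gives the bound.
\end{proof}

\begin{corollary}\label{cor:3m}
In \eqref{eq:arms}, let $(b_j)$ and $(c_j)$ be bases of $B_0$ and $C_0$. If some
first-mode slice of $\bar Z$ has all principal minors nonzero in these bases,
then $\brank(T)\ge3m$.
\end{corollary}
\begin{proof}
That slice is a nondegenerate alternating form on each $K_J$, and
$\dim K_J=2(m-|J|)$. Take $h=m$.
\end{proof}

For example, let $e,u$ be a basis of $A_0$, and put
$Z=e\otimes\sum_jb_j\otimes c_j$ and $u_j=u$. The $3m$ terms then have border
rank exactly $3m$. Their factor-span sum is $5m+2$, whereas Lemma~\ref{lem:lp}
requires $6m+1$. The condition $u_j\ne0$ cannot be dropped. If $u$ is replaced
by zero, the three terms with index $j$ form a tangent vector at
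$f_j\otimes b_j\otimes c_j$, and the border rank falls to $2m$.

\section{Stability from a unique isotropic subspace}\label{sec:stable}

\begin{definition}
A decomposition $T=x_1+\dots+x_n$ is \emph{stable} if the following holds in
every enlargement of the three ambient spaces. Whenever sums of $n$ tensors of
rank at most one converge to $T$, their summands converge to $x_1,\dots,x_n$
after reordering.
\end{definition}

Throughout this section $x_i=a_i\otimes b_i\otimes c_i$, the spaces $B$ and $C$
are spanned by the displayed factors, and
\begin{equation}\label{eq:sylvester}
 d_B(U)+d_C(U)\ge|U|+2\qquad\text{whenever }|U|\ge2.
\end{equation}
Put $p_i=b_i\otimes c_i$ and $P=\M{p_1,\dots,p_n}$. By Sylvester's inequality,
the $p_i$ are independent and are the only rank-one directions in $P$.
Moreover, by \cite[Lemma~6.2]{A}, \eqref{eq:sylvester} implies
\begin{equation}\label{eq:reduced}
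 P\cap(b_i\otimes C+B\otimes c_i)=\bbC p_i .
\end{equation}

For $\xi\in V$ put $\ell_{i,\xi}=b_i(\xi)c_i-c_i(\xi)b_i$ and
$\Phi_\xi=\bigcap_i\ker\ell_{i,\xi}$. Apply Lemma~\ref{lem:rado} with $k=1$ to
the planes $\pi_i=\M{b_i,c_i}$. It shows that
$\xi\mapsto([\ell_{i,\xi}])_i\in\prod_i\mathbb P(\pi_i)$ is dominant, and that
$\Phi_\xi$ has codimension $n$ for general $\xi$.

\begin{lemma}\label{lem:recover}
If an alternating form $M$ on $V$ vanishes on $\Phi_\xi$ for general $\xi$,
then $M\in P$.
\end{lemma}
\begin{proof}
By dominance, $M\wedge\ell_1\wedge\dots\wedge\ell_n=0$ for all
$\ell_i\in\pi_i$. We show that this identity forces $M\in\sum_i\Lambda^2\pi_i$,
for any planes $\pi_i$ in any space $E$ with
$\dim\sum_{i\in U}\pi_i\ge|U|+2$ for $|U|\ge2$. Write $p_i$ for a generator of
$\Lambda^2\pi_i$, and use induction on $n$. For $n=1$, a bivector divisible by
two independent vectors is a multiple of their product.

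For $n\ge2$, take a general $\ell\in\pi_n$. The images of
$\pi_1,\dots,\pi_{n-1}$ in $E/\ell$ are planes satisfying the hypothesis.
Indeed, a sum indexed by $U$ loses a dimension only if it contains $\pi_n$, and
then its dimension was at least $|U|+3$. By induction,
\[
 M\equiv\sum_{i<n}\lambda_i(\ell)\,p_i\pmod{\ell\wedge E}.
\]

The $p_i$ with $i<n$ are independent in $\Lambda^2(E/\pi_n)$. To see this,
consider a combination with support $U\ne\emptyset$. It is the image of a
nondegenerate bivector under $\bigoplus_{i\in U}\pi_i\to E/\pi_n$. This map has
rank at least $|U|+1$, so its kernel has dimension at most $|U|-1$. The
combination therefore has rank at least $2|U|-2(|U|-1)=2$.

It follows that the $\lambda_i$ do not depend on $\ell$. Thus
$M-\sum_{i<n}\lambda_ip_i$ is divisible by every general $\ell\in\pi_n$, and so
is a multiple of $p_n$.
\end{proof}

\begin{theorem}[Stability criterion]\label{thm:stable}
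Assume \eqref{eq:sylvester}. Suppose that, for general $\xi$, the only
$T$-isotropic subspace of codimension $n$ containing $\xi$ is $\Phi_\xi$. Then
the decomposition is stable.
\end{theorem}
\begin{proof}
Let $T^\nu=\sum_{i=1}^n a_i^\nu\otimes b_i^\nu\otimes c_i^\nu\to T$. It is
enough to prove convergence of the summands along a subsequence of any such
sequence. Bars denote fixed projections of the last two ambient spaces onto $B$
and $C$. Choose $n$ independent rank-one matrices in $B\otimes C$ whose span
$P^\nu$ contains every $\bar b_i^\nu\otimes\bar c_i^\nu$. We may assume
$P^\nu\to P^\infty$ in the Grassmannian. The space $P^\infty$ contains the
first-mode slices of $T$.

Fix a general $\xi$. As in Lemma~\ref{lem:iso}, all members of $P^\nu$ vanish
on a common subspace of codimension $n$ through $\xi$. All members of
$P^\infty$ vanish on a limit of these subspaces. That limit is $T$-isotropic,
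so it equals $\Phi_\xi$. Lemma~\ref{lem:recover} now gives $P^\infty=P$.

Rank-one directions in $P^\nu$ can therefore accumulate only at the $[p_i]$.
Two distinct ones cannot tend to the same $[p_i]$, since a limit of their
secant lines would be a tangent line contradicting \eqref{eq:reduced}. Hence
the $n$ chosen matrices, suitably scaled and ordered, tend to $p_1,\dots,p_n$.
For large $\nu$ they are the only rank-one directions in $P^\nu$.

Expand the projection of $T^\nu$ in this basis of $P^\nu$. The coefficients
tend to the nonzero vectors $a_i$, so each of the $n$ directions is used by
exactly one summand. After reordering and rescaling factors,
\[
 a_i^\nu\to a_i,\qquad \bar b_i^\nu\to b_i,\qquad \bar c_i^\nu\to c_i.
\]
Applied to constant sequences, this shows that $T$ has rank $n$. The
$a_i\otimes c_i$ are then independent, because a relation among them would
shorten the decomposition. Projecting $T^\nu$ in the third mode only and
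comparing coefficients gives $b_i^\nu\to b_i$. Symmetrically, $c_i^\nu\to c_i$.
\end{proof}

\begin{lemma}[Openness]\label{lem:open}
Suppose $x=(x_1,\dots,x_n)$ is stable and the tangent spaces to the cone of
rank-one tensors at the $x_i$ are independent. Then all $n$-tuples of nonzero
rank-one tensors in a Zariski-open neighborhood of $x$ are identifiable.
\end{lemma}
\begin{proof}
The addition map is an immersion at $x$, so it is injective on a Euclidean
neighborhood of $x$. Suppose non-identifiable tuples converged to $x$. By
stability their competitors, padded with zeros and reordered, would also
converge to $x$. This contradicts injectivity. The non-identifiable tuples form
a constructible set, whose Euclidean and Zariski closures coincide.
\end{proof}

\section{Chains of three tetrads}\label{sec:chains}

\begin{definition}\label{def:chain}
A \emph{chain} is a twelve-term decomposition \eqref{eq:arms} with $m=4$ and
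$Z=\sum_{s=1}^4e_s\otimes\tb_s\otimes\tc_s$, subject to two conditions.
\begin{enumerate}
\item[(i)] The $e_s$ form a basis of $A_0$, and
\[
 u_1=u_2=e_1+e_2+e_3+e_4,\qquad u_3=u_4=e_1+e_2-e_3-e_4.
\]
\item[(ii)] Both $(b_j)$ and $(\tb_s)$ are bases of $B_0$. Among these eight
vectors, any three are independent and any five span $B_0$. The same holds for
$(c_j)$ and $(\tc_s)$ in $C_0$.
\end{enumerate}
\end{definition}

The cyclic sets are $\emptyset$, $\{1,2\}$, $\{3,4\}$ and $[4]$. Put
\[
 \zeta_s=\tb_s\wedge\tc_s,\qquad
 \omega_x=\zeta_1-\zeta_2,\qquad \omega_y=\zeta_3-\zeta_4.
\]
The components of $\omega_{\bar Z}$ are $\omega_x$ and $\omega_y$. Write
$V_0=V_x\oplus V_y$, where $V_x$ is cut out by $\tb_3,\tb_4,\tc_3,\tc_4$ and
$V_y$ by $\tb_1,\tb_2,\tc_1,\tc_2$. Then $\omega_x$ and $\omega_y$ are
symplectic forms on the four-dimensional spaces $V_x$ and $V_y$. Every
$\zeta_s$ vanishes on $V_x\times V_y$.

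\begin{theorem}[Twelve terms]\label{thm:twelve}
The sum of a chain has border rank $12$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:completion} with $h=4$ and $\xi_0$ general. For
$J=\emptyset$, the form $\omega_x+\omega_y$ is symplectic on $V_0$, so
$\dim\Psi\le4$. For $J=[4]$ we have $K_J=0$.

Let $J=\{1,2\}$; the case $\{3,4\}$ is identical. The linear forms
$\omega_x(\xi_0,\cdot)$ and $\omega_y(\xi_0,\cdot)$ vanish on $\Psi$. Their
$B_0$-components are general vectors of $\M{\tb_1,\tb_2}$ and
$\M{\tb_3,\tb_4}$. By (ii), these planes have nonzero images in the
two-dimensional space $B_0/\M{b_1,b_2}$, and together the images span it. The
two forms are therefore independent on $K_J$, and $\dim(\Psi\cap K_J)\le2$.

Thus the border rank is at least $8+8-4=12$.
\end{proof}

\begin{remark}\label{rem:koszul}
No first-mode Koszul flattening \cite{LO} proves Theorem~\ref{thm:twelve}.
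Project $A$ to dimension $q\le8$ and use exterior degree $p$, so that a
rank-one tensor contributes rank at most $k=\binom{q-1}{p}$. Removing either
arm leaves a four-dimensional factor span in one of the last two modes. The
flattening therefore has rank at most
$4k+4\min\{\binom qp,\binom q{p+1}\}\le11k$.
\end{remark}

\begin{theorem}[Eleven terms]\label{thm:eleven}
Delete one arm term from a chain. The remaining decomposition is stable, and
its eleven tangent spaces are independent in any ambient spaces.
\end{theorem}
\begin{proof}
Exchanging the last two modes and replacing $f_j$ by $-(f_j+u_j)$ exchanges the
arms. Changing the signs of $e_3,e_4$ exchanges the roles of $\{1,2\}$ and
$\{3,4\}$. The signs are absorbed in the other factors. So we may assume that
$(f_4+u_4)\otimes b_4\otimes c'_4$ is deleted. We restrict to the factor spans,
so that $\dim V=15$.

To check \eqref{eq:sylvester}, let $U$ contain $g$ terms of $Z$. Each arm term
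has a private factor $b'_j$ or $c'_j$. Hence $d_B(U)+d_C(U)-|U|=r_B+r_C-g$,
where $r_B$ and $r_C$ are the ranks of the factors of $U$ lying in $B_0$ and
$C_0$. This is at least $g$ if $g\ge2$, at least $2+1-1$ if $g=1$ and
$|U|\ge2$, and equal to $|U|$ if $g=0$.

Let $\xi\in V$ be general, with image $\xi_x+\xi_y\in V_x\oplus V_y$. Put
$t_s=\tc_s(\xi)/\tb_s(\xi)$. By (ii), each $b_j$ and $c_j$ has at least three
nonzero coordinates in the basis $(\tb_s)$ or $(\tc_s)$. This gives two facts.
\begin{enumerate}
\item[(G1)] $(b_j\wedge c_j)(\xi_x,\xi_y)\ne0$ for all $j$.
\item[(G2)] The isomorphism $\tc_s\mapsto t_s\tb_s$ does not carry $c_1$ into
$\M{b_1,b_2}$.
\end{enumerate}

Let $\Phi\ni\xi$ be a four-dimensional isotropic subspace for the eleven-term
sum, and put $\eta_j=b_j\wedge c'_j$ for $j\le3$. On $\Phi$ we have
\begin{equation}\label{eq:relations}
\begin{gathered}
 \eta_j=c_j\wedge b'_j\quad(j\le3),\qquad b'_4\wedge c_4=0,\\
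 \zeta_1=\zeta_2=-\eta_1-\eta_2-\eta_3,\qquad
 \zeta_3=\zeta_4=-\eta_1-\eta_2+\eta_3.
\end{gathered}
\end{equation}
In particular $\zeta_3-\zeta_1=2\eta_3$. Since $\eta_j$ is divisible by both
$b_j$ and $c_j$, it is a scalar multiple of $b_j\wedge c_j$ on $\Phi$ whenever
the latter is nonzero there. We will show that all $\zeta_s$ and $\eta_j$
vanish on $\Phi$. Then every paired product vanishes on $\Phi$, so
$\Phi=\Phi_\xi$, and Theorem~\ref{thm:stable} gives stability.

Let $\Psi$ and $\Phi'$ be the image and kernel of $\Phi\to V_0$.
Lemma~\ref{lem:kernel} applies with $m=3$, counting
$f_4\otimes b'_4\otimes c_4$ as part of $Z$. The extra coordinate $b'_4$ may be
ignored, since it is a multiple of $c_4$ on $\Phi$. The resulting set $J$ is
$\emptyset$ or $\{1,2\}$. The projections $\Psi_x\subseteq V_x$ and
$\Psi_y\subseteq V_y$ of $\Psi$ are isotropic for $\omega_x$ and $\omega_y$, so
each has dimension at most two.

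\medskip\noindent\emph{Case 1: $\Psi=\Psi_x\oplus\Psi_y$.}
Here $\xi_x,\xi_y\in\Psi$. By (G1), no $b_j\wedge c_j$ vanishes on $\Psi$. So
$J=\emptyset$, $\Phi\cong\Psi$, and $\eta_j=\lambda_j\,b_j\wedge c_j$.
Evaluating $\zeta_3-\zeta_1=2\eta_3$ at $(\xi_x,\xi_y)$ gives $\lambda_3=0$.
Thus $\zeta_1=\zeta_3$. These forms factor through complementary summands, so
all $\zeta_s$ vanish.

Consequently $\tc_s=t_s\tb_s$ on $\Phi$, and the $\tb_s$ form a basis of
$\Phi^*$. Also $\eta_1=-\eta_2$. If these forms were nonzero, then
$\M{b_1,c_1}=\M{b_2,c_2}=\M{b_1,b_2}$ in $\Phi^*$, contradicting (G2). So all
$\eta_j$ vanish.

\medskip\noindent\emph{Case 2: $\Psi\ne\Psi_x\oplus\Psi_y$.}
We derive a contradiction. Now $\dim\Psi\le3$, so $\Phi'\ne0$.
Lemma~\ref{lem:kernel} forces $J=\{1,2\}$, $s=1$ and $\dim\Phi'=1$. Thus the
surjection $L=(b_1,b_2,c_1,c_2)\colon V_0\to\bbC^4$ has rank one on $\Psi$.
Also $\dim\Psi=3$ and $\dim\Psi_x=\dim\Psi_y=2$. Choose nonzero vectors
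$v\in\Psi\cap V_x$ and $w\in\Psi\cap V_y$.

Suppose $L(v)\ne0$, and scale $v$ so that $L(v)=L(\xi)$. Since $L(\xi)$ is
general, $L|_{V_x}$ is bijective. Then $v=\xi_x+N\xi_y$, where
$N=(L|_{V_x})^{-1}L|_{V_y}$ is nonzero and independent of $\xi$. Isotropy gives
$\omega_x(\xi_x,N\xi_y)=0$, which fails for general $\xi$. Hence $L(v)=0$, and
likewise $L(w)=0$.

The $B_0^*$-component of $v$ thus annihilates $b_1,b_2,\tb_3,\tb_4$. By (ii),
it lies in a fixed space of dimension at most one, and if nonzero it
annihilates none of $b_3,\tb_1,\tb_2$. The analogous statement holds for the
$C_0^*$-component. Neither component is zero: otherwise $v$ would lie on a
fixed line, and $\omega_x(\xi_x,v)=0$ would fail for general $\xi$. The same
reasoning applies to $w$. After scaling,
\[
 v=\beta_x+\sigma\gamma_x,\qquad w=\beta_y+\tau\gamma_y,\qquad
 \sigma=-\frac{\omega_x(\xi_x,\beta_x)}{\omega_x(\xi_x,\gamma_x)},\qquad
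 \tau=-\frac{\omega_y(\xi_y,\beta_y)}{\omega_y(\xi_y,\gamma_y)},
\]
with nonzero $\beta_x,\beta_y\in B_0^*$ and $\gamma_x,\gamma_y\in C_0^*$
independent of $\xi$. Here $\sigma$ is a nonconstant function of $\xi_x$, and
$\tau$ is a nonconstant function of $\xi_y$. Therefore
\[
 (b_3\wedge c_3)(v,w)
 =\tau\,b_3(\beta_x)c_3(\gamma_y)-\sigma\,b_3(\beta_y)c_3(\gamma_x)\ne0.
\]

So $\eta_3$ is a multiple of $b_3\wedge c_3$. Evaluating
$\zeta_3-\zeta_1=2\eta_3$ at $(v,w)$ gives $\eta_3=0$, and hence
$\zeta_1=\zeta_2=\zeta_3$ on $\Psi$. Since $v\in V_x$, we obtain
$\zeta_1(\xi,v)=\zeta_2(\xi,v)=\zeta_3(\xi,v)=0$. This says that
$t_s=\sigma\,\tc_s(\gamma_x)/\tb_s(\beta_x)$ for $s=1,2$. Then $t_1/t_2$ equals
a constant independent of $\xi$, which is false for general $\xi$.

\medskip\noindent\emph{Tangent spaces.}
Index the eleven terms by $i$, with paired products $p_i$. Consider a relation
$\sum_i(\dot a_i\otimes p_i+a_i\otimes\dot p_i)=0$, where $\dot p_i$ is tangent
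to the rank-one matrices at $p_i$. The decomposition is minimal by stability,
so its paired products are independent in every pairing. Reducing the relation
modulo one factor span at a time shows that all variations lie in the factor
spans.

Restrict the relation to $\Phi_\xi$, which falls under Case~1. There the $p_i$
vanish, and the last two factors of each term become proportional, so that
either of them divides $\dot p_i$. The restricted forms, denoted $\dot\zeta_s$
and $\dot\eta_j$, satisfy the linear relations corresponding to
\eqref{eq:relations}. Hence
\[
 \dot\zeta_1=\dot\zeta_2\in\bbC\,\tb_1\wedge\tb_2,\qquad
 \dot\zeta_3=\dot\zeta_4\in\bbC\,\tb_3\wedge\tb_4,\qquad
 \dot\eta_j\in\bbC\,b_j\wedge c_j.
\]
As in Case~1, (G1) gives $\dot\eta_3=0$, so all $\dot\zeta_s$ vanish, and then
(G2) gives $\dot\eta_1=\dot\eta_2=0$. Thus every $\dot p_i$ vanishes on
$\Phi_\xi$ for general $\xi$. By Lemma~\ref{lem:recover} and
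\eqref{eq:reduced}, $\dot p_i\in\bbC p_i$. Independence of the $p_i$ now makes
each summand of the relation zero.
\end{proof}

\section{The 48-multiplication family}\label{sec:family}

In this section $a_i\otimes b_i\otimes c_i$ denotes the $i$th summand of
$D(2)$. Its \emph{core} is the union of the four tetrads
\[
 G_1=\{4,17,34,40\},\quad G_2=\{9,25,28,35\},\quad
 G_3=\{12,19,22,32\},\quad G_4=\{15,38,44,48\}.
\]
The next statement collects the computer-certified inputs that we use.

\begin{proposition}[Agarwal {\cite[\S\S4, 6--9]{A}}]\label{prop:inputs}
The summands of $D(2)$ are linearly independent and have the following
properties.
\begin{enumerate}
\item[(a)] For $2\le|U|\le11$ one has $d(U)\ge2|U|+2$, except on $32$
ten-subsets and $656$ eleven-subsets of the core, where $d(U)=2|U|+1$. Each
exceptional ten-subset lies in an exceptional eleven-subset.
\item[(b)] For $624$ of the exceptional eleven-subsets, rank eleven and
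uniqueness hold on a Zariski-open neighborhood of $T_U$ in the eleventh secant
variety of the ambient space. Each of the other $32$ consists of two tetrads
with the same span in one mode and three terms of a third tetrad.
\item[(c)] Each twelve-subset has $d(U)\ge25$, or has border rank twelve by a
Koszul minor, or is a union of three tetrads.
\item[(d)] In each mode the core spans eight dimensions, each tetrad spans
four, any three core factors are independent, and any five span at least four
dimensions. The second-mode spans of $G_1,G_3$ coincide, as do those of
$G_2,G_4$. The third-mode spans of $G_1,G_4$ coincide, as do those of
$G_2,G_3$.
\end{enumerate}
\end{proposition}

We also need the first-mode core factors. Up to nonzero scalars, they are as
follows in a suitable basis $p,q,r,s,x,y,z,w$ of their span.
\begin{equation}\label{eq:core}
\begin{array}{l|ll|ll}
G_1&a_4,a_{40}: & r\pm z & a_{17},a_{34}: & s\pm w\\
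G_2&a_{25},a_{28}: & (r+p+q)\pm z & a_{35},a_{9}: & (s-p+q)\pm w\\
G_3&a_{12},a_{32}: & p\pm x & a_{19},a_{22}: & q\pm y\\
G_4&a_{15},a_{38}: & (p+r-s)\pm x & a_{48},a_{44}: & (q+r+s)\pm y
\end{array}
\end{equation}
These factors do not depend on $t$ \cite[Lemma~8.5]{A}, so the table can be
checked on the matrices of \cite[\S4]{DPS}. Fifteen of its entries restate
identities displayed in \cite[\S\S5, 7, 8]{A}. The remaining entry says that
$a_{38}$ is proportional to $a_{12}+a_{15}-a_{32}$, the matrix with columns
$0$, $(1,1,1,-1)^{\mathsf T}$, $0$, $(1,-1,1,1)^{\mathsf T}$.

\begin{lemma}\label{lem:identify}
Each union of three tetrads is a chain. Each of the $32$ residual subsets in
Proposition~\ref{prop:inputs}(b) is a chain with one arm term deleted.
\end{lemma}
\begin{proof}
Such a union consists of $G_1\cup G_2$ or $G_3\cup G_4$, which will be the
arms, and one further tetrad, which will be $Z$. By
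Proposition~\ref{prop:inputs}(d), this tetrad shares its second-mode span with
one arm and its third-mode span with the other. The remaining arm factors in
these modes are bases of complements, and Definition~\ref{def:chain}(ii) holds.

Let $e_1,\dots,e_4$ be the four vectors in the row of \eqref{eq:core} belonging
to $Z$. Together with the first factors of either arm they form a basis. The
vectors $(e_1+e_2)/2\pm(e_3+e_4)/2$ are
\[
\begin{array}{c|cccc}
Z&G_1&G_2&G_3&G_4\\\hline
+&r+s&2q+r+s&p+q&2r+p+q\\
-&r-s&2p+r-s&p-q&p-q-2s
\end{array}
\]
If $Z$ is $G_1$ or $G_3$, subtract the entries of the two arms that lie in the
same column of \eqref{eq:core} and carry the same sign. If $Z$ is $G_2$ or
$G_4$, add those that lie in the same column and carry opposite signs. In each
case one obtains each of the two listed vectors twice, up to sign. Rescaling
the first factors, and absorbing the scalars in the private factors of the
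arms, gives Definition~\ref{def:chain}(i).

In a residual eleven-subset the two complete tetrads share a span, so they are
not the two arms. The incomplete tetrad is therefore an arm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Border radius.} By Proposition~\ref{prop:inputs}(a) and
Lemma~\ref{lem:lp}, $\brank(T_U)=|U|$ whenever $|U|\le11$, and whenever
$|U|=12$ and $d(U)\ge25$. By part (c), only the four unions of three tetrads
remain. They have border rank twelve by Lemma~\ref{lem:identify} and
Theorem~\ref{thm:twelve}. Thus $\brho(D(2))\ge12$. Border rank is lower
semicontinuous and there are finitely many subsets, so this bound holds on a
Zariski-open neighborhood.

\emph{Strong radius.} All $656$ exceptional eleven-subsets stay identifiable on
a Zariski-open neighborhood of $D(2)$. For $624$ of them this is part (b). For
the other $32$ it follows from Lemma~\ref{lem:identify},
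Theorem~\ref{thm:eleven} and Lemma~\ref{lem:open}. Subdecompositions of an
identifiable decomposition are identifiable, so the exceptional ten-subsets are
covered as well.

Shrink the neighborhood so that the summands remain independent and no $d(U)$
decreases. The Lovitz--Petrov splitting criterion
(\cite[Cor.~20]{LP}, in the form of \cite[Lemma~7.1]{A}) states that $n$
independent rank-one tensors are identifiable if all their proper subfamilies
are identifiable and their factor-span sum is at least $2n+2$. By part (a) and
induction on size, it applies to every remaining subset with between two and
eleven elements. Let $W$ be the intersection of the neighborhoods obtained.
\end{proof}

\section{Consequences}\label{sec:consequences}

\begin{corollary}\label{cor:generic}
The bounds $\rho\ge\brho\ge12$ and $\srho\ge11$ hold on a dense open subset of
each irreducible component of $V_{48}$ through $D(2)$. They hold at $D(t)$ for
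all but finitely many $t\in\bbC^\times$.
\end{corollary}
\begin{proof}
The open set $W$ meets each such component, and its preimage in $\bbC^\times$
contains $2$.
\end{proof}

\begin{corollary}[Barrier for approximate algorithms]\label{cor:approx}
Fix a norm on the tensor space. For each $D\in W$ there is $\varepsilon>0$ with
the following property. If $47$ tensors of rank at most one have a sum within
$\varepsilon$ of $\M{4,4,4}$, then no $36$ of them lie within $\varepsilon$ of
$36$ distinct summands of $D$.
\end{corollary}
\begin{proof}
Otherwise let $\varepsilon\to0$, and pass to a subsequence on which the $36$
summands are fixed. The sum of the other eleven tensors converges to $T_S$,
where $S$ indexes the other twelve summands of $D$. This contradicts
$\brho(D)\ge12$.
\end{proof}

\begin{remark}[Range of the method]
For a tensor of format $8\times8\times8$, the $\omega_T$-orthogonal of any
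$\xi\ne0$ has dimension at least seven modulo $\xi$. Its planes form a
projective variety of dimension at least ten, on which isotropy imposes eight
hyperplane conditions. So a three-dimensional isotropic subspace through $\xi$
always exists, and Lemma~\ref{lem:iso} cannot certify border rank above $13$
inside the core. We leave open whether $\brho(D(2))\ge13$.
\end{remark}

\end{document}
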